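# Adaptive Confidence Bands Under Unknown Unimodal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Low and Ma (2014) proposed two relaxations of coverage for confidence bands: a small set of noncovered points, and a small relative excess mass. With Gaussian noise both allow adaptation from a minimum smoothness $\beta_0$ up to $2\beta_0$ and no further. This paper asks whether that common limit is due to the criteria or to the noise. The noise density is taken to be unknown, symmetric and unimodal. Bands are constructed which are valid for all such noise and have optimal width when it is Gaussian. If the density happens to have a jump, the limit disappears under the first criterion: one band attains the width $n^{-\beta/(\beta+1)}$ for every $\beta\ge\beta_0\ge1$. Under the second criterion the range is unlimited if the density jumps to zero, but is exactly $[\beta_0,2\beta_0+1]$ for a class of positive densities with a jump. These rates are matched by lower bounds up to constants. The factor of two returns if the jump is replaced by an arbitrarily steep cusp, or if unimodality is not assumed.

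**Keywords:** Adaptive confidence band, excess mass, irregular errors, lower bounds, noncovered points, nonparametric regression, unimodality.

**AMS subject classifications:** Primary 62G15; secondary 62G08.

## 1 Introduction

A regression function can be estimated at the rate suited to its unknown smoothness, but it is much harder to certify that this accuracy has been achieved. Confidence bands that cover the whole function cannot adapt over Lipschitz classes. Bands that may miss a small part of the function can adapt, over a limited range. The purpose of this paper is to find out what sets that range.

Suppose that we observe

$$y_i=f(t_i)+\epsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1}$$

where the $\epsilon_i$ are independent with density $p$. With $\ell$ the largest integer less than $\beta$, let $\Lambda(\beta,M)$ consist of the functions on $[0,1]$ satisfying

$$\max_{0\le j\le \ell}\|f^{(j)}\|_\infty\le M,\qquad |f^{(\ell)}(x)-f^{(\ell)}(y)|\le M|x-y|^{\beta-\ell}.$$

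These classes decrease as $\beta$ increases.

For a band $CB=[L(t),U(t)]$, write $|CB|=\int_0^1(U-L)$ for its average width. Let $N(CB,f)=\{t:f(t)\notin[L(t),U(t)]\}$ and $e_f=(f-U)_++(L-f)_+$. Given a tolerance $\xi$, the *noncovered points criterion* is

$$\mu(N(CB,f))\le\xi, \tag{2}$$

where $\mu$ is Lebesgue measure. The *excess mass criterion* is

$$\int_0^1e_f(t)\,dt\le\xi\,|CB|. \tag{3}$$

A band is called *honest* over a set of pairs $(f,p)$ if, for each pair, the chosen criterion holds with probability at least $1-\alpha$.

### 1.1 The Factor of Two

The failure of adaptation under full coverage goes back to Low (1997). One response is to restrict the parameter space, as in Giné and Nickl (2010), Hoffmann and Nickl (2011) and Bull (2012). Another is to weaken the notion of coverage, as in Genovese and Wasserman (2008) and Hall and Horowitz (2013).

Criteria (2) and (3) were introduced by Cai, Low and Ma (2014). For Gaussian noise they showed that, under either criterion, a band honest over $\Lambda(\beta_0,M)$ can adapt to $\Lambda(\beta,M)$ exactly when $\beta\le2\beta_0$. The same range governs $L_2$ confidence balls. See Cai and Low (2006), Robins and van der Vaart (2006) and Bull and Nickl (2013), and see Carpentier (2013) for other norms. Thus the range of adaptation has so far not distinguished the two criteria from each other, or from a confidence ball. For unknown noise, Cai, Low and Ma suggest a reduction to the Gaussian model by local medians, which leads to the same range again.

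Estimation is known to be faster when the noise density has a jump. See Hall and Van Keilegom (2009), Meister and Reiß (2013) and Jirak, Meister and Reiß (2014). The closest result to ours is that of Reiß and Wahl (2019). In a Poisson boundary model with known intensity and $\beta\le1$, they found the $L_1$ testing rate $n^{-(\beta+1/2)/(\beta+1)}$. This exponent appears below for the excess mass criterion. We are not aware of an adaptation theory for confidence bands under such noise.

### 1.2 Formulation With Unknown Noise

Fix $\beta_0\ge1$, $M>0$ and $B\ge1$. Let $\mathcal P$ be the set of even densities that are nonincreasing on $[0,\infty)$ and satisfy

$$\|p\|_\infty\le B,\qquad \int_{-B}^Bp\ge\tfrac12. \tag{4}$$

No smoothness or moments are assumed. Our bands will be honest over all of $\Lambda(\beta_0,M)\times\mathcal P$.

Let $\mathcal J$ consist of those $p\in\mathcal P$ which have a jump of size $h\ge1/B$ at some point $b_0\ge1/B$, and which are $B$-Lipschitz on each of $(b_0-1/B,b_0)$ and $(b_0,b_0+1/B)$. Let $\mathcal J_0$ be the subclass in which $p$ vanishes beyond $b_0$. The statistician knows neither $b_0$ nor $h$, nor whether there is a jump at all.

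The table gives the values of $\beta\ge\beta_0$ at which an honest band can attain the minimax rate for the true noise. The precise conditions are in Corollary 1.

| True noise | Examples | Minimax rate | Noncovered points | Excess mass |
|---|---|---|---|---|
| Regular | normal, Student, Laplace | $n^{-\beta/(2\beta+1)}$ | $\beta\le2\beta_0$ | $\beta\le2\beta_0$ |
| Positive, with a jump | uniform–normal mixture | $n^{-\beta/(\beta+1)}$ | all $\beta$ | $\beta\le2\beta_0+1$ |
| Jump to zero | uniform, truncated normal | $n^{-\beta/(\beta+1)}$ | all $\beta$ | all $\beta$ |

The two criteria are therefore different, and the factor of two is intrinsic to neither.

### 1.3 Adaptive Procedure

The factor of two is caused by small, rapid oscillations of $f$ that local averages cannot detect. However rapid they are, such oscillations blur a jump in the density of the residuals. A sharp jump in the residuals is thus evidence that the fit is accurate at most points.

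The difficulty is that an unknown noise density might cancel the blurring. We show that unimodality prevents this. The derivative of $p$ has one sign on $(0,\infty)$, so shifted copies of it cannot cancel. This leads to an inequality, valid for every $p\in\mathcal P$, which bounds the error of a fit by comparing the numbers of absolute residuals just below and just above a threshold. The inequality is tight up to a constant when the threshold is at a jump.

### 1.4 Organization of the Paper

Section 2 constructs the bands and Section 3 states their properties. Section 4 gives matching lower bounds and examines the roles of the jump and of unimodality. Section 5 contains a discussion. Proofs are in Section 6.

## 2 Construction of Adaptive Confidence Bands

For convenience assume $n=4n'$, and let $I_1,\dots,I_4$ be the residue classes of the indices modulo 4. Divide $(0,1]$ into $n'$ equal *blocks*, each containing one design point from each class. The difference of two members of $\Lambda(\beta_0,M)$ varies by at most $8M/n$ on a block. Set

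$$W=n^{-1/4},\qquad \eta=\frac1{48B^2},\qquad \mathcal A=\eta\mathbb Z\cap\Big[\frac1{2B},B\Big],\qquad \kappa=\frac{300B^3|\mathcal A|}{\alpha}.$$

The finite set $\mathcal A$ lists rough guesses for the location of a jump.

### 2.1 A Counting Inequality

Every $p\in\mathcal P$ can be written almost everywhere as $p(x)=\lambda((|x|,\infty))$ for a measure $\lambda$ on $(0,\infty)$. This is the representation of Khinchine (1938). Jumps of $p$ are atoms of $\lambda$. For $b>w>0$ define

$$Z_{b,w}(e)=I_{\{b-w<|e|\le b\}}-I_{\{b<|e|\le b+w\}},\qquad \Phi_w(z)=(w-|z|)_+. \tag{5}$$

**Proposition 1.** *Let $\epsilon$ have density $p\in\mathcal P$ and let $|\theta|\le b-w$. Then*

$$EZ_{b,w}(\epsilon+\theta)=\int\big[\Phi_w(x-b+\theta)+\Phi_w(x-b-\theta)\big]\lambda(dx). \tag{6}$$

*If $H>0$ and $H\ge\lambda([b-w-|\theta|,\,b+w+|\theta|])$, then*

$$\min(|\theta|,w)\le 2w-H^{-1}EZ_{b,w}(\epsilon+\theta). \tag{7}$$

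To use (7), we need only an upper bound on the total drop of $p$ across a window around $b$. That window may be much wider than $w$, so the drop is easy to estimate.

### 2.2 Centers of the Bands

We use penalized fitting over a countable list, in the manner of Barron and Cover (1991). For integers $j,l\ge1$, form the union of those classes $\Lambda(\beta,M)$, $\beta\ge\beta_0$, in which every set with mutual sup-norm distances greater than $2^{-j}$ has at most $e^l$ elements. Let $\mathcal G_{jl}$ be a maximal such set in the union. Since the classes are nested, $|\mathcal G_{jl}|\le e^l$.

Put $\mathcal G=\bigcup\mathcal G_{jl}$ and $\operatorname{pen}(g)=\min\{j+2l:g\in\mathcal G_{jl}\}$. Then $\mathcal G\subset\Lambda(\beta_0,M)$ and $\sum_ge^{-\operatorname{pen}(g)}\le1$. By Kolmogorov and Tikhomirov (1959), the logarithm of the sup-norm $\delta$-packing number of $\Lambda(\beta,M)$ is $O(\delta^{-1/\beta})$. Hence for $f\in\Lambda(\beta,M)$ and $0<\delta\le1$ there is a $g^*\in\mathcal G$ with

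$$\|g^*-f\|_\infty\le\delta,\qquad \operatorname{pen}(g^*)\le C(\beta,M)\,\delta^{-1/\beta}. \tag{8}$$

Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal intervals. On each, let $\bar f$ be the median of the observations from $I_1$. Call $g\in\mathcal G$ *admissible* if $\|g-\bar f\|_\infty\le2W/3$. Let $\hat f_0$ maximize

$$-\frac\eta4\sum_{i\in I_1}|y_i-g(t_i)|-\operatorname{pen}(g) \tag{9}$$

over admissible $g$. For each $a\in\mathcal A$, let $(\hat f_a,\hat b_a)$ maximize

$$\frac\eta4\sum_{i\in I_1}Z_{b,3\eta}(y_i-g(t_i))-\operatorname{pen}(g) \tag{10}$$

over admissible $g$ and $b\in n^{-1}\mathbb Z\cap[a-\eta,a+\eta]$. The maxima exist because the sums are bounded in $g$ and only finitely many $g$ have penalty below a given number. If no $g$ is admissible, set all the centers to zero and $\hat b_a=a$.

### 2.3 Data-Driven Widths

Fix $a\in\mathcal A$, and write $\hat b=\hat b_a$ and $e_i=y_i-\hat f_a(t_i)$. Estimate the drop of $p$ near $\hat b$ by

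$$\hat\Delta=\frac1{2n'W}\sum_{i\in I_2}\Big(I_{\{3W<\hat b-|e_i|\le4W\}}-I_{\{3W<|e_i|-\hat b\le4W\}}\Big). \tag{11}$$

Set $H=\max(\hat\Delta+W,1/B)$ and $D_i(w)=2w-H^{-1}Z_{\hat b,w}(e_i)$.

**Bounding the Set of Noncovered Points**

For $I\subset I_3$ and $0<\zeta\le1/2$, let $\hat w(I,\zeta)$ be the smallest $w\le W$ of the form $2^j\kappa/(|I|\zeta^2)$, $j=0,1,\dots$, for which

$$\frac1{|I|}\sum_{i\in I}D_i(w)\le\frac{\zeta w}2. \tag{12}$$

If there is none, put $\hat w(I,\zeta)=W$. The first candidate band is

$$\hat f_a\pm\big(\hat w(I_3,\xi)+8M/n\big). \tag{13}$$

**Bounding the Excess Mass**

For the excess mass we bound the $L_1$ error of the center. The truncation level in (7) must then exceed the local error, so it is chosen locally.

Let $k=\lceil n^{\beta_0/(\beta_0+1)}\rceil$, and group the blocks into *cells* of between $k$ and $2k$ consecutive blocks. There is a constant $C_0=C_0(\beta_0,M)$ with the following property for large $n$. If $\theta\in\Lambda(\beta_0,2M)$, $w\ge1/k$, and $|\theta|\le w$ at half or more of the $I_3$ points of a cell, then $|\theta|\le C_0w$ on that cell. Indeed, on the cell $\theta$ is within $O(1/k)$ of a polynomial of degree less than $\beta_0$. That polynomial is bounded by Lagrange interpolation at $\lceil\beta_0\rceil$ of the given points, chosen a fixed fraction of the cell length apart.

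For $i\in I_4$, let $I(i)$ be the set of $I_3$ indices in the same cell, and put $R_i=\min\{W,C_0\hat w(I(i),\frac12)\}$. With $\bar R$ the average of the $R_i$, define

$$\hat r_1=2\Big(\frac1{n'}\sum_{i\in I_4}D_i(R_i)+\sqrt{\kappa\bar R/n'}\Big)_++\frac{8M}n. \tag{14}$$

A second radius is useful when $p$ jumps to zero. With $S=\#\{i\in I_4:|e_i|>\hat b\}$, let

$$\hat r_2=2\hat w(I_3,\tfrac12)+\frac{2B(2S+\kappa)}{n'}+\frac{8M}n. \tag{15}$$

A third radius covers the case of no jump. It is a sign version of the risk estimate of Robins and van der Vaart (2006). Let $m_0=\lceil n^{2/(4\beta_0+1)}\rceil$. Let $\Pi$ be the orthogonal projection in $\mathbb R^{I_2}$ onto piecewise polynomials of degree less than $\beta_0$ on $m_0$ equal intervals. With $s_i=\operatorname{sign}(y_i-\hat f_0(t_i))$, put

$$Q=\|\Pi s\|^2-\operatorname{rank}\Pi,\qquad \hat r_0=C_1\big((Q_++\sqrt{m_0})/n'\big)^{1/2}, \tag{16}$$

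where $C_1=C_1(\beta_0,M,B,\alpha)$ is sufficiently large.

As in Wasserman (2006, Section 5.8), Markov's inequality converts radii into bands:

$$\hat f_0\pm\hat r_0/\xi,\qquad \hat f_a\pm\hat r_1/\xi,\qquad \hat f_a\pm\hat r_2/\xi. \tag{17}$$

Finally, letting $a$ range over $\mathcal A$, define $CB_E$ as the narrowest band in (17), and $CB_N$ as the narrowest band in (13) and (17).

## 3 Performance of the Confidence Bands

Both bands have uniform width, and neither depends on $\beta$ or $p$.

**Theorem 1.** *Fix $\beta_0\ge1$, $M>0$, $B\ge1$ and $\alpha\in(0,1)$. For all sufficiently large $n$ and all $\xi\in[1/\log n,1/2]$, the band $CB_N$ is honest over $\Lambda(\beta_0,M)\times\mathcal P$ under (2), and $CB_E$ is honest under both (2) and (3). For every $\beta\ge\beta_0$ there is a constant $C=C(\beta,\beta_0,M,B,\alpha)$ such that the following hold for all $f\in\Lambda(\beta,M)$.*

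*(i) For $p\in\mathcal P$, both bands satisfy*
$$E_{f,p}|CB|\le C\xi^{-1}\Big(n^{-\frac{\beta}{2\beta+1}}+n^{-\frac{2\beta_0}{4\beta_0+1}}\Big).$$

*(ii) For $p\in\mathcal J$,*
$$E_{f,p}|CB_N|\le C\xi^{-1}n^{-\frac\beta{\beta+1}},\qquad E_{f,p}|CB_E|\le C\xi^{-1}\Big(n^{-\frac\beta{\beta+1}}+n^{-\frac{2\beta_0+1}{2\beta_0+2}}\Big).$$

*(iii) For $p\in\mathcal J_0$,*
$$E_{f,p}|CB_E|\le C\xi^{-1}n^{-\frac\beta{\beta+1}}.$$

**Remark 1.** Cai, Low and Ma require the tolerance to tend to zero, and they state target widths as powers of $\log n/n$. Both requirements are met by taking $\xi=(\log n)^{-1/3}$, since every exponent in Theorem 1 is at least $1/3$.

**Remark 2.** The average coverage of $CB_N$ is $1-E\mu(N(CB_N,f))\ge(1-\alpha)(1-\xi)$. So for $p\in\mathcal J$ the range of adaptation is also unlimited under average coverage.

## 4 Lower Bounds for the Width

In this section $\alpha,\xi\le1/10$, and all bounds hold for sufficiently large $n$. Write $p_\theta=p(\cdot-\theta)$. For a positive density $p$, write $\|v\|_{1/p}^2=\int v^2/p$. We use the condition that, for some $q\in[1,2]$ and $K\ge1$,

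$$p>0\quad\text{and}\quad\|p_\theta-p\|_{1/p}^2\le K|\theta|^q\quad\text{for }|\theta|\le1. \tag{18}$$

A mixture of a uniform density with a normal or Laplace density satisfies (18) with $q=1$. The uniform part changes only on a set of length $O(|\theta|)$, where $p$ is bounded below.

### 4.1 Bounds That Hold Even When the Noise Is Known

**Theorem 2.** *Let $p\in\mathcal P$. There are constants $c>0$ for which the following hold.*

*(i) Suppose that $q=1$ or that (18) holds. A band honest over $\Lambda(\beta,M)\times\{p\}$ under either criterion satisfies*
$$\sup_{f\in\Lambda(\beta,M)}E_{f,p}|CB|\ge cn^{-\frac\beta{q\beta+1}}.$$

*(ii) Suppose that (18) holds with $q=1$. A band honest over $\Lambda(\beta_0,M)\times\{p\}$ under (3) satisfies*
$$E_{0,p}|CB|\ge cn^{-\frac{2\beta_0+1}{2\beta_0+2}}.$$

*(iii) A band with full coverage at level $1-\alpha$ over $\Lambda(\beta_0,M)$ satisfies $E_{0,p}|CB|\ge cn^{-\beta_0/(\beta_0+1)}$. An $L_2$ confidence ball at that level has expected radius at least $cn^{-(2\beta_0+1)/(2\beta_0+2)}$ at $f=0$.*

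By part (iii), a jump does not make full coverage adaptive. Nor can the unlimited ranges in Theorem 1 be obtained by inflating an $L_2$ ball.

### 4.2 When the Factor of Two Persists

Consider three further conditions on $p$:

$$\|p_\theta+p_{-\theta}-2p\|_{1/p}^2\le K|\theta|^3\quad\text{for }|\theta|\le1; \tag{19}$$

$$p_\theta\le Kp\quad\text{for }|\theta|\le1,\quad\text{and both inequalities in (4) are strict}; \tag{20}$$

$$p\text{ is absolutely continuous and }\sup_{0<s\le1}\frac1{2s}\int_{x-s}^{x+s}|p'|\le K|p'(x)|\text{ for almost all }x. \tag{21}$$

Condition (21) is a local form of Muckenhoupt's $A_1$ condition. It allows $p'$ to be unbounded.

**Theorem 3.** *Let $p\in\mathcal P$ satisfy (18), and suppose that one of the following holds.*

*(a) $q=2$, (19) holds, and $\mathcal Q=\{p\}$.*

*(b) (20) and (21) hold, and $\mathcal Q=\mathcal P$.*

*(c) (20) holds, and $\mathcal Q$ is the set of all even densities satisfying (4).*

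*Then there are $\xi_0,c>0$ such that every band honest over $\Lambda(\beta_0,M)\times\mathcal Q$, under either criterion with $\xi\le\xi_0$, satisfies*
$$E_{0,p}|CB|\ge cn^{-\frac{2\beta_0}{2q\beta_0+1}}.$$

This bound is the rate $n^{-\beta/(q\beta+1)}$ evaluated at $\beta=2\beta_0$.

Case (a) extends the Gaussian lower bound of Cai, Low and Ma. Taylor expansion verifies its conditions for the normal and Student densities. It also covers the Laplace density, whose second difference is $O(|\theta|)$ on $[-|\theta|,|\theta|]$ and $O(\theta^2)p$ elsewhere.

**Remark 3.** Case (b) shows that a steep cusp cannot replace the jump. For $0<\gamma<1/2$, let $p$ be the even density with
$$-p'(x)\propto|x-1|^{\gamma-1}e^{-x},\qquad x>0.$$
Then $p(x)\asymp(1+|x|)^{\gamma-1}e^{-|x|}$, which gives (20) for suitable $B$. Averages of $|x|^{\gamma-1}$ over intervals are at most a constant times its value at the midpoint, which gives (21). Splitting the integral at distance $2|\theta|$ from $\pm1$ gives (18) with $q=1+2\gamma$. As $\gamma\to0$, the density tends to the uniform and $q\to1$. Yet the factor of two holds for every $\gamma$, while there is no limit at the uniform density.

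**Remark 4.** Case (c) shows that unimodality cannot be dropped. For a mixture of a uniform and a Laplace density, the range under (2) is unlimited if honesty is required over $\mathcal P$. It ends at or before $2\beta_0$ if densities that are not unimodal must also be allowed.

Theorems 1–3 together give the table in Section 1.2.

**Corollary 1.** *Fix $p\in\mathcal P$, $\beta\ge\beta_0$, $\alpha\le1/10$ and a sufficiently small $\xi>0$. Let $w_N$ and $w_E$ be the infima of $\sup_{f\in\Lambda(\beta,M)}E_{f,p}|CB|$ among bands honest over $\Lambda(\beta_0,M)\times\mathcal P$ under (2) and (3), respectively.*

1. *If $p$ satisfies (18) with $q=2$ and (19), then $w_N\asymp w_E\asymp n^{-\beta'/(2\beta'+1)}$ with $\beta'=\min(\beta,2\beta_0)$.*
2. *If $p\in\mathcal J$, then $w_N\asymp n^{-\beta/(\beta+1)}$. If also (18) holds with $q=1$, then $w_E\asymp n^{-\beta'/(\beta'+1)}$ with $\beta'=\min(\beta,2\beta_0+1)$.*
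3. *If $p\in\mathcal J_0$, then $w_N\asymp w_E\asymp n^{-\beta/(\beta+1)}$.*

## 5 Conclusion and Discussion

Shape constraints on the regression function are a familiar route to adaptive inference. The results here show that a shape constraint on the noise provides another, with no function removed from $\Lambda(\beta_0,M)$ and no loss in rate when the noise is Gaussian.

They also show how the two criteria differ. When the density is positive with a jump, the perturbations that remain undetectable are tall and sparse. The noncovered points criterion may ignore them, but the excess mass criterion must account for their area.

The assumption $\beta_0\ge1$ is necessary for an unlimited range, since bumps of height of order $n^{-\beta_0}$ fit between design points.

Not every $p\in\mathcal P$ has been classified. The optimal width is left open for continuous densities with bounded support, such as the triangular. For the cusps of Remark 3, we have not shown that the lower bound is attained. The construction is designed to establish rates: its constants are large, and the search over $\mathcal G$ is not computationally efficient.

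## 6 Proofs

Section 6.1 proves the upper bounds, and Sections 6.2 and 6.3 prove the lower bounds. Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants not depending on $n$ or $\xi$.

### 6.1 Proof of Upper Bounds

#### 6.1.1 Proof of Proposition 1

Let $G(s)=\int_0^sZ_{b,w}$. This function is odd, and it equals $\Phi_w(s-b)$ for $s\ge-(b-w)$. Since $p=\int I_{(-x,x)}\,\lambda(dx)$, Fubini's theorem gives
$$EZ_{b,w}(\epsilon+\theta)=\int[G(x+\theta)+G(x-\theta)]\,\lambda(dx),$$
which is (6).

The integrand in (6) vanishes unless $|x-b|\le w+|\theta|$. If both of its terms are positive, their sum is at most $2w-2|\theta|$. Otherwise the sum is at most $w$. Hence the integral is at most $H(2w-\min(|\theta|,w))$, which proves (7). ∎

#### 6.1.2 Propositions on the Centers and Widths

Let $E_l$ denote expectation conditional on the first $l$ subsamples. The function $x\mapsto P(|\epsilon|\le x)$ is concave, so (4) gives

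$$\frac x{2B}\le P(|\epsilon|\le x)\le2Bx,\qquad 0\le x\le B. \tag{22}$$

Let $\Omega$ be the event that $\|\bar f-f\|_\infty\le W/3$ and that $|\hat\Delta-E_1\hat\Delta|\le W$ for every $a\in\mathcal A$. It is determined by the first two subsamples.

Each median uses at least $cn^{2/3}$ observations, over which $f$ varies by at most $W/6$. By (22) and Hoeffding's inequality, the median of their errors exceeds $W/6$ in absolute value with probability at most $2\exp(-cn^{2/3}W^2)$. The summands in (11) are bounded by 1 and have variance at most $4BW$. Bernstein's inequality therefore bounds the probability of $|\hat\Delta-E_1\hat\Delta|>W$ by $2\exp(-cnW^3)$. Thus
$$P(\Omega^c)\le C\exp(-cn^{1/6})$$
uniformly over $\Lambda(\beta_0,M)\times\mathcal P$. All centers, radii and values of $\hat w$ are bounded by constants, so $\Omega^c$ contributes negligibly to the expectations below.

On $\Omega$, every admissible $g$ is within $W$ of $f$, and every $g\in\mathcal G$ within $W/3$ of $f$ is admissible. Fix $a$, and put $\theta=f-\hat f_a$ and $\theta_i=\theta(t_i)$. Then $\|\theta\|_\infty\le W$ on $\Omega$, and $\hat b\ge23\eta>5W$.

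For $i\notin I_1$, the conditional density of $|e_i|$ is $p(x-\theta_i)+p(x+\theta_i)$. Monotonicity of $p$ gives, on $\Omega$,

$$\lambda([\hat b-2W,\hat b+2W])\le E_1\hat\Delta\le\lambda([\hat b-5W,\hat b+5W]). \tag{23}$$

For $i\in I_3\cup I_4$ and $0<w\le W$, write $d_i(w)=E_2D_i(w)$. On $\Omega$, Proposition 1 and (23) give the first of the bounds

$$d_i(w)\ge\min(|\theta_i|,w),\qquad E_2\big(D_i(w)-d_i(w)\big)^2\le4B^3w. \tag{24}$$

The second follows from $E_2Z_{\hat b,w}(e_i)^2\le4Bw$ and $H\ge1/B$.

If $p\in\mathcal J$, then $2hb_0\le1$, so $b_0\le B/2$. Hence some $a^*\in\mathcal A$ is within $\eta/2$ of $b_0$. For $a=a^*$, put $u_i=|\theta_i|+|\hat b-b_0|$ and let $\bar u(I)$ be its average over $I$. On $\Omega$, (23) gives $H\le h+CW$, so that $h/H\ge1-CW$. Keeping only the atom at $b_0$ in (6) gives $E_2Z_{\hat b,w}(e_i)\ge2h(w-u_i)_+$. Therefore

$$d_i(w)\le CWw+2u_i. \tag{25}$$

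**Proposition 2.** *Let $f\in\Lambda(\beta,M)$ and $1\le l\le4$. For $p\in\mathcal P$,*
$$E\frac1{n'}\sum_{i\in I_l}(f-\hat f_0)^2(t_i)\le Cn^{-\frac{2\beta}{2\beta+1}}.$$
*For $p\in\mathcal J$ and $a=a^*$, $E\bar u(I_l)\le Cn^{-\beta/(\beta+1)}$.*

*Proof.* Since the errors of the centers vary by $O(1/n)$ on a block, it suffices to take $l=1$. We prove the second claim first.

Consider a fixed candidate $(g,b)$ with $\|g-f\|_\infty\le W$, and a fixed design point. Write $\theta$ for the value of $f-g$ there and put $u=|\theta|+|b-b_0|$. Note that $|b-b_0|\le2\eta$ and $|\theta|\le\eta$.

In (6) with $w=3\eta$, the atom contributes $h(6\eta-2\max(|\theta|,|b-b_0|))$. The remaining integral is over $0<|x-b_0|\le6\eta$, a set of $\lambda$-measure at most $12\eta B$. It differs from its value at $(\theta,b)=(0,b_0)$ by at most $24\eta Bu=u/(2B)$. As $1/B\le h\le B$, we obtain
$$\frac u{2B}\le EZ_{b_0,3\eta}(\epsilon)-EZ_{b,3\eta}(\epsilon+\theta)\le3Bu.$$
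These two random variables differ only if $|\epsilon|$ is within $u$ of $b_0$ or $b_0\pm3\eta$. That event has probability at most $12Bu$.

Take $g^*$ from (8) with $\delta=n^{-\beta/(\beta+1)}$, and take a grid point $b^*$ within $1/n$ of $b_0$. Define $\theta^*$ and $u^*$ accordingly. Then $Y=Z_{b,3\eta}(\epsilon+\theta)-Z_{b^*,3\eta}(\epsilon+\theta^*)$ satisfies

$$|Y|\le2,\qquad EY\le3Bu^*-\frac u{2B},\qquad EY^2\le48B(u+u^*). \tag{26}$$

Using $e^x\le1+x+x^2$ for $|x|\le1$ and $\eta/4=1/(192B^2)$, we get
$$E\exp\Big\{\frac\eta4\Big(Y+\frac u{4B}-4Bu^*\Big)\Big\}\le1.$$
There are at most $n$ values of $b$. Summing over the candidates considered, the variable
$$\Xi=\frac1n\sum_{g,b}\exp\Big\{\frac\eta4\sum_{i\in I_1}\Big(Y_i+\frac{u_i}{4B}-4Bu_i^*\Big)-\operatorname{pen}(g)\Big\}$$
has expectation at most 1.

On $\Omega$, the maximizer of (10) occurs in this sum, and its criterion value is at least that of $(g^*,b^*)$. For the maximizer it follows that
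$$\frac\eta{16B}\sum_{i\in I_1}u_i\le\eta B\sum_{i\in I_1}u_i^*+\operatorname{pen}(g^*)+\log n+\log\Xi.$$
Since $\log\Xi\le\Xi$, we conclude that $E\bar u(I_1)\le C\{\delta+(\delta^{-1/\beta}+\log n)/n\}$. This proves the second claim.

For the first claim, note that $E(|\epsilon+\theta|-|\epsilon|)=\int_0^{|\theta|}P(|\epsilon|\le x)\,dx$. By (22), the variable $Y=|\epsilon+\theta^*|-|\epsilon+\theta|$ satisfies (26) with $u=\theta^2/2$ and $u^*=\theta^{*2}/2$. The same argument bounds the mean squared error by $C\{\delta^2+(\delta^{-1/\beta}+\log n)/n\}$. Take $\delta=n^{-\beta/(2\beta+1)}$. Both choices of $\delta$ are at most $W/3$, so $g^*$ is admissible on $\Omega$. ∎

**Proposition 3.** *Condition on the first two subsamples and suppose that $\Omega$ holds. Let $I\subset I_3$, $1/\log n\le\zeta\le1/2$ and $\hat w=\hat w(I,\zeta)$.*

*(a) With probability at least $1-32B^3/\kappa$, either $\hat w=W$ or $\sum_{i\in I}d_i(\hat w)\le\zeta|I|\hat w$. In both cases at most $\zeta|I|$ of the values $|\theta_i|$, $i\in I$, exceed $\hat w$.*

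*(b) If $p\in\mathcal J$ and $a=a^*$, then $E_2\hat w\le C\{\bar u(I)/\zeta+1/(|I|\zeta^2)\}$.*

*Proof.* Let $w_j=2^j\kappa/(|I|\zeta^2)$. For $w_j\le W$, Chebyshev's inequality and (24) show that the average in (12) differs from its mean by more than $\zeta w_j/2$ with probability at most $16B^32^{-j}/\kappa$. Summing over $j$ gives the first statement in (a). The second follows from (24) and $\|\theta\|_\infty\le W$.

For (b), let $w_*$ be the smallest $w_j$ that is at least $16\bar u(I)/\zeta$. If $w_*\le w_j\le W$, then (25) bounds the mean of the average in (12) by $\zeta w_j/4$. By Bernstein's inequality, $\hat w>w_j$ has probability at most $\exp(-c|I|\zeta^2w_j)\le\exp(-c2^j)$. This probability is zero if $w_j>W$. Since
$$\hat w\le w_*+\sum_{w_j\ge w_*}w_jI_{\{\hat w>w_j\}},$$
we obtain $E_2\hat w\le w_*+Cw_0$, which proves (b). ∎

#### 6.1.3 Proof of Theorem 1

We establish the coverage and size of each candidate band, and then combine them. In steps 1°–4° we work on $\Omega$.

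1°. *The band (13).* By Proposition 3(a), except with probability $32B^3/\kappa$, at most a fraction $\xi$ of the blocks have $|\theta_i|>\hat w(I_3,\xi)$ at their $I_3$ point. Every other block is covered entirely, so (2) holds.

For $p\in\mathcal J$ and $a=a^*$, Propositions 2 and 3(b) bound the expected width by
$$C\big(\xi^{-1}n^{-\beta/(\beta+1)}+\xi^{-2}n^{-1}\big)\le C\xi^{-1}n^{-\beta/(\beta+1)}.$$

2°. *The radius $\hat r_1$.* Call a cell *good* if $|\theta_i|\le R_i$ at all its $I_4$ points. By Proposition 3(a) and the choice of $C_0$, a given cell fails to be good with probability at most $32B^3/\kappa$. By Markov's inequality, the good cells carry at least half of $\sum_{I_4}|\theta_i|$, except with probability $64B^3/\kappa$.

Let $T=n'^{-1}\sum_{I_4}D_i(R_i)$. Given the first three subsamples, the $R_i$ are fixed. By (24), $T$ then has variance at most $4B^3\bar R/n'$, and on the event just described
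$$E_3T\ge\frac1{2n'}\sum_{i\in I_4}|\theta_i|.$$
Chebyshev's inequality now gives $\|\theta\|_1\le\hat r_1$, with total failure probability at most $68B^3/\kappa$.

Suppose that $p\in\mathcal J$ and $a=a^*$. Averaging Proposition 3(b) over the cells gives $E\bar R\le C(E\bar u(I_3)+1/k)\le C/k$. By (25), the variance bound and Jensen's inequality,
$$E\hat r_1\le C\big\{n^{-\beta/(\beta+1)}+W/k+(nk)^{-1/2}\big\}.$$
Since $k\ge\sqrt n$, we have $W/k\le(nk)^{-1/2}\le n^{-(2\beta_0+1)/(2\beta_0+2)}$.

3°. *The radius $\hat r_2$.* Let $\hat w=\hat w(I_3,\frac12)$ and suppose that the event in Proposition 3(a) holds. If $\hat w=W$, then $\|\theta\|_1\le\hat r_2$ at once.

Otherwise some $i\in I_3$ has $d_i(\hat w)\le\hat w/2$. For this $i$, (24) gives $|\theta_i|\le\hat w/2$, and (6) then gives
$$\tfrac32H\hat w\le2\hat w\,\lambda([\hat b-2\hat w,\infty)).$$
Thus $p(x)\ge1/(2B)$ for $|x|<\hat b-2\hat w$. By symmetry of the noise,
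$$E_3S\ge\sum_{i\in I_4}\int_{\hat b-|\theta_i|}^\infty p\ \ge\ \frac1{2B}\sum_{i\in I_4}(|\theta_i|-2\hat w)_+.$$
The conditional variance of $S$ is at most its mean. So, except with probability $1/\kappa$, we have $E_3S\le S+\sqrt{\kappa E_3S}$, and hence $E_3S\le2S+\kappa$. This gives $\|\theta\|_1\le\hat r_2$, with total failure probability at most $33B^3/\kappa$.

Suppose that $p\in\mathcal J_0$ and $a=a^*$. Then $|e_i|>\hat b$ forces $b_0-u_i<|\epsilon_i|\le b_0$, so $E_3S\le2Bn'\bar u(I_4)$. Propositions 2 and 3(b) give $E\hat r_2\le Cn^{-\beta/(\beta+1)}$.

4°. *The radius $\hat r_0$.* Condition on the first subsample, and use only that $\|f-\hat f_0\|_\infty\le W$. In this step let $\theta$ be the vector of values of $f-\hat f_0$ on $I_2$, and let $\psi=E_1s$. Then $\psi_i=\operatorname{sign}(\theta_i)P(|\epsilon|\le|\theta_i|)$. By (22),
$$\frac{\|\theta\|^2}{2B}\le\langle\psi,\theta\rangle\le\|\theta\|\big(\|\Pi\psi\|+2B\|\theta-\Pi\theta\|\big).$$
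Taylor's theorem gives $\|\theta-\Pi\theta\|^2\le Cnm_0^{-2\beta_0}\le C\sqrt{m_0}$. Hence $\|\theta\|^2\le C(\|\Pi\psi\|^2+\sqrt{m_0})$.

Next, $E_1Q=\|\Pi\psi\|^2-\sum_i\Pi_{ii}\psi_i^2$, and the last sum is at most $Cm_0W^2\le C\sqrt{m_0}$. The coordinates of $s-\psi$ are independent, centered and bounded. Expanding the quadratic form therefore bounds the variance of $Q$ by $C(m_0+\|\Pi\psi\|^2)$. By Chebyshev's inequality, with probability at least $1-\alpha/4$,
$$\|\Pi\psi\|^2\le Q+C(\sqrt{m_0}+\|\Pi\psi\|).$$
This implies $\|\Pi\psi\|^2\le2Q_++C\sqrt{m_0}$. For $C_1$ large, it follows that $\|f-\hat f_0\|_1\le\hat r_0$.

The same moment bounds give $E_1Q_+\le C(\|\theta\|^2+\sqrt{m_0})$. By Proposition 2,
$$E\hat r_0\le C\big(n^{-\beta/(2\beta+1)}+n^{-2\beta_0/(4\beta_0+1)}\big).$$

5°. *Combining the bands.* If $\|f-g\|_1\le r$, then the band $g\pm r/\xi$ satisfies both (2) and (3). The probability that any candidate fails its criterion is therefore at most
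$$P(\Omega^c)+\frac{133B^3|\mathcal A|}\kappa+\frac\alpha4\le\alpha.$$
Hence the narrowest candidates are honest. Claim (i) follows from 4°, claim (ii) from 1° and 2°, and claim (iii) from 3°. ∎

### 6.2 Proof of Theorem 2

We first record a reduction that is also used for Theorem 3.

**Lemma 1.** *(a) If a band satisfies (3) for both $f$ and $g$, then $|CB|\ge\frac12\|f-g\|_1$. If it satisfies (2) for both or (3) for both, then for all $x>0$,*

$$|CB|\ge\tfrac12x\big(\mu\{|f-g|\ge x\}-2\xi\big). \tag{27}$$

*(b) Suppose that a band is honest at $(0,p)$ and at $(f,\tilde p)$ for every $f$ drawn from a prior. Suppose also that the resulting mixture law of the data is within total variation distance $0.1$ of $P_{0,p}$. Then, with probability at least $0.6$ under the joint law of $f$ and the data, the criterion holds for both $0$ and $f$, and $|CB|\le10E_{0,p}|CB|$.*

*Proof.* Under (3), integrate $|f-g|\le e_f+e_g+U-L$. This gives the first bound in (a), and hence (27). Under (2), note that $U-L\ge|f-g|$ wherever both functions are covered.

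For (b), consider the event that the criterion holds for $0$ and $|CB|\le10E_{0,p}|CB|$. It has probability at least $0.8$ under $P_{0,p}$, and so at least $0.7$ under the mixture. The criterion fails for $f$ with probability at most $0.1$. ∎

Let $\varphi$ be a smooth function supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on a set of measure $0.9$. For $\tau\in\{0,1\}^m$, put
$$f_\tau(t)=A\sum_{j=1}^m\tau_j\varphi(mt-j+1),\qquad m=\lceil n^{1/(q\beta+1)}\rceil,\quad A=c_0m^{-\beta}.$$
For small $c_0$, all these functions lie in $\Lambda(\beta,M)$. Each of the $m$ intervals contains at most $2n/m$ design points.

Compare the laws of the data in one interval with and without its bump. Under (18), their chi-squared divergence is at most $\exp(2Kc_0^q)-1$. For $q=1$ and any $p\in\mathcal P$, their total variation distance is at most $2Bc_0$, because the distance between $p_\theta$ and $p$ is at most $B|\theta|$. In either case the total variation distance is at most $0.1$ for small $c_0$.

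*(i)* Give $\tau$ the uniform prior. Draw $\tau'$ from the posterior, independently of $\tau$ given the data. The criterion holds for both $f_\tau$ and $f_{\tau'}$ with probability at least $0.8$.

The events $\{\tau_j\ne\tau_j'\}$ are independent. Since $2x(1-x)\ge\min(x,1-x)$ on $[0,1]$, each has probability at least the Bayes error for $\tau_j$, which is at least $0.45$. With probability tending to one, at least $0.4m$ of them occur, and then $\mu\{|f_\tau-f_{\tau'}|\ge A\}\ge0.36$. By (27), $|CB|\ge0.08A$ with probability at least $0.7$. This proves (i).

*(ii)* Take $\beta=\beta_0$ and $q=1$. Following Reiß and Wahl (2019), let the $\tau_j$ be independent Bernoulli variables with mean $m^{-1/2}$. The chi-squared divergence of the mixture from $P_{0,p}$ is at most
$$\big\{1+m^{-1}(e^{2Kc_0}-1)\big\}^m-1,$$
which is small when $c_0$ is small. With probability tending to one, $\|f_\tau\|_1\ge0.45Am^{-1/2}$. Lemma 1 gives $E_{0,p}|CB|\ge cAm^{-1/2}$, which is the stated rate.

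*(iii)* Again take $\beta=\beta_0$ and $q=1$. For each single bump, the confidence set contains both that bump and $0$ with $P_{0,p}$-probability at least $0.7$. A band therefore has expected width at least $0.7A$ at every point where some bump equals $A$, and these points have measure $0.9$. A ball has expected radius at least $cAm^{-1/2}$. ∎

### 6.3 Proof of Theorem 3

We use the chi-squared method for mixtures; see Ingster and Suslina (2003). In cases (b) and (c), the noise density is also changed so as to cancel the effect of the signal on each single observation. One density must serve at all design points, so the law of $f(t)$ must not depend on $t$. A prior made of disjoint bumps does not have this property, and we construct another.

1°. *The prior.* Let $m=\lceil n^{2/(2q\beta_0+1)}\rceil$ and $A=c_0m^{-\beta_0}$. Let $X_0,\dots,X_m$ be independent and uniform on the unit sphere of $\mathbb R^3$. Fix a smooth $\sigma:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$.

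For $t\in[(j-1)/m,j/m]$, let $X(t)$ be the point a fraction $\sigma(mt-j+1)$ of the way along the shorter great-circle arc from $X_{j-1}$ to $X_j$. By rotation invariance, $X(t)$ is uniform on the sphere. Its first coordinate $V(t)$ is therefore uniform on $[-1,1]$ for every $t$. Moreover $V$ is smooth, with $\|V^{(l)}\|_\infty\le C_lm^l$ for nonrandom constants $C_l$.

Fix a small $\pi\in(0,1/2)$, to be chosen depending only on $p$ and $B$. With $d=\lceil\beta_0\rceil+1$, define
$$F(v)=\operatorname{sign}(v)\Big(\frac{(|v|-1+\pi)_+}\pi\Big)^d,\qquad f(t)=AF(V(t)).$$
Then $\|f^{(l)}\|_\infty\le CAm^l$ for $l\le\lceil\beta_0\rceil$. Hence $f\in\Lambda(\beta_0,M)$ for small $c_0$.

For every $t$, the law of $f(t)$ is
$$\nu=(1-\pi)\delta_0+\pi\nu_1,$$
where $\delta_0$ is the point mass at zero and $\nu_1$ has an even density on $[-A,A]$. Since $F$ is convex on $[0,1]$, this density is nonincreasing on $(0,A)$. Thus $\nu_1$ is a mixture of centered uniform laws.

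Finally, $\mu\{|f|\ge2^{-d}A\}$ has mean $\pi/2$ and variance $O(1/m)$, because nonadjacent intervals are independent. With probability tending to one,

$$\mu\{|f|\ge2^{-d}A\}\ge\pi/3. \tag{28}$$

2°. *The alternative noise.* We find $\tilde p\in\mathcal Q$ such that

$$\sup_{|\theta|\le A}\|\tilde p_\theta-p\|_{1/p}^2\le CA^q,\qquad n\|\tilde p*\nu-p\|_{1/p}^2\to0. \tag{29}$$

In case (a), take $\tilde p=p$. The first bound is (18). By symmetry of $\nu$, Minkowski's inequality and (19), the second quantity is at most $CnA^3$. This tends to zero because $A\le n^{-2/5}$.

In cases (b) and (c), put $\rho=\pi/(1-\pi)$ and
$$\nu^{-1}=\frac1{1-\pi}\sum_{j\ge0}(-\rho)^j\nu_1^{*j},\qquad \tilde p=p*\nu^{-1}.$$
The series converges in total variation. The function $\tilde p$ is even, integrates to one, and satisfies $\tilde p*\nu=p$ exactly.

By (20), $p*\nu_1^{*j}\le K^jp$. For $\rho K<1$ this gives
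$$|(1-\pi)\tilde p-p|\le\frac{\rho K}{1-\rho K}\,p.$$
For small $\pi$, therefore, $\tilde p$ is a density satisfying (4). This shows that $\tilde p\in\mathcal Q$ in case (c).

In case (b), condition (21) and the form of $\nu_1$ give $|p'|*\nu_1\le K|p'|$ almost everywhere. The last display then also holds with $\tilde p'$ and $p'$ on the left and $|p'|$ on the right. For small $\pi$, the derivative $\tilde p'$ has the sign of $p'$. Hence $\tilde p$ is unimodal and belongs to $\mathcal P$.

It remains to check the first bound in (29). By (20), a shift by at most 1 has operator norm at most $\sqrt K$ for $\|\cdot\|_{1/p}$. The same holds for convolution with $\nu_1$, so convolution with $\nu^{-1}$ has bounded norm. Since $\tilde p-p=(p-p*\nu)*\nu^{-1}$, condition (18) gives $\|\tilde p-p\|_{1/p}\le CA^{q/2}$. Now use
$$\|\tilde p_\theta-p\|_{1/p}\le\sqrt K\,\|\tilde p-p\|_{1/p}+\|p_\theta-p\|_{1/p}.$$

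3°. *The chi-squared bound.* Let $\bar P$ be the mixture of $P_{f,\tilde p}$ over the prior, and let $g$ be an independent copy of $f$. Put
$$z_i=\int\frac{(\tilde p_{f(t_i)}-p)(\tilde p_{g(t_i)}-p)}p.$$
Then $1+z_i\ge0$, and
$$1+\chi^2(\bar P,P_{0,p})=E\prod_{i=1}^n(1+z_i)\le E\exp\Big(\sum_{j=1}^mS_j\Big),$$
where $S_j$ is the sum of the $z_i$ with $t_i\in((j-1)/m,j/m]$.

By (29), $|S_j|\le CnA^q/m$. Because $f(t_i)$ and $g(t_i)$ are independent with law $\nu$, we have $Ez_i=\|\tilde p*\nu-p\|_{1/p}^2$. The $S_j$ with $j$ odd are independent, and so are those with $j$ even. The Cauchy–Schwarz inequality and Hoeffding's lemma give
$$1+\chi^2(\bar P,P_{0,p})\le\prod_{j=1}^m\big(Ee^{2S_j}\big)^{1/2}\le\exp\Big(n\|\tilde p*\nu-p\|_{1/p}^2+\frac{Cn^2A^{2q}}m\Big)\le\exp\big(o(1)+Cc_0^{2q}\big).$$
For small $c_0$, the total variation distance between $\bar P$ and $P_{0,p}$ is thus at most $0.1$.

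Take $\xi_0=\pi/12$. With positive probability, (28) and the event in Lemma 1(b) hold together. Then (27) gives
$$10E_{0,p}|CB|\ge2^{-d-1}A\Big(\frac\pi3-2\xi\Big)\ge cA.$$
Since $A\asymp n^{-2\beta_0/(2q\beta_0+1)}$, the proof is complete. ∎
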